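\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Primal-Dual Bundle Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bundle dual ascent (BDA) and the bundle method of multipliers (BMM), introduced by Zheng, Liu, and Wu, solve convex problems with linear equality constraints by using bundle models of both the objective and the dual function. Their convergence theory consists of four theorems, each with its own derivation of a linear rate. We prove all four, with the original constants, by one short argument. Each model is replaced with its aggregate cut. The two cuts give a descent inequality, and the required error bounds follow from the nonnegativity of the gap between the smooth part of the objective and its cut. The argument also shows that the range assumption on the dual models always holds, and it removes a factor of the condition number from the primal step-size condition.
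\end{abstract}

\section{Introduction}

Consider the convex program
\begin{equation}\label{problem}
\underset{x\in\R^n}{\operatorname{minimize}}\quad F(x)=f(x)+h(x)
\qquad\text{subject to}\quad Ax=b,
\end{equation}
in which $f$ is smooth, $h$ may be nonsmooth and extended-valued, $A\in\R^{m\times n}$, and $b\in\R^m$.

Dual ascent and the method of multipliers \cite{boyd,rock76} solve \eqref{problem} by alternating between the minimization of a Lagrangian, ordinary or augmented, and a gradient step on the multiplier. Linearizing $f$ in the minimization gives the primal-dual gradient method \cite{AS} and the linearized method of multipliers \cite{xu}. Bundle models retain several linearizations instead of one. They come from nonsmooth optimization \cite{kiwiel,CL}, and have also been used for smooth objectives \cite{NF} and within augmented Lagrangian schemes \cite{LZ}.

Zheng, Liu, and Wu \cite{ZLW} use bundle models in both updates. They obtain BDA and BMM, together with the variants BDA-D and BMM-D whose primal update is exact. Their main result \cite[Theorems 3.1--3.4]{ZLW} gives sublinear and linear rates for these four methods. The proofs for BDA and BMM regard a subgradient of the primal model as an inexact gradient of $f$, bound its error by a lemma proved by contradiction, and absorb the error with Young's inequality. BMM-D needs a different argument, which couples two consecutive iterations through a smoothness theorem for the augmented dual function. Each contraction factor is then estimated separately, under a range assumption that is verified model by model.

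This paper works instead with the affine bound that each update produces, its \emph{aggregate cut}. Subtracting the primal cut from $f$ leaves a nonnegative function with the same curvature as $f$. We keep the value of this function at the optimum in the descent inequality. Together with the step length and the constraint residual, it controls both the primal and the dual error, so there is no gradient error to absorb. The contributions are as follows:
\begin{enumerate}[1)]
\item We derive all four theorems, with their constants, from one descent inequality and one set of error bounds. Only a single iteration is ever examined, and only textbook facts about convex functions are used.
\item A single evaluation of the dual cut replaces both the separate argument for BMM-D and the range assumption \cite[Assumption 5]{ZLW}.
\item The same proof allows larger steps. For $\beta$-smooth and $\mu$-strongly convex $f$, the primal step-size can be of order $1/\beta$ instead of $\mu/\beta^2$.
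\end{enumerate}

The closest work is \cite{ZLW}, from which we keep the Lyapunov function and the plan of combining descent with an error bound. Alghunaim and Sayed \cite{AS} give a short linear convergence proof for the primal-dual gradient method, which relies on the explicit form of its updates. Like \cite{ZLW}, we follow them in working within $\Range(A)$. The analysis of bundle EXTRA \cite{bextra} also handles the primal model through function values, but it has no dual model and gives no linear rate. Aggregate cuts are a classical tool \cite{kiwiel,CL}. Sharpening an affine bound on a smooth function by testing it at a shifted point is the device behind \cite[Theorem 2.1.5]{nesterov}, and such sharpened bounds are combined with bundles in \cite{FN}.

Section \ref{sec:alg} recalls the methods and defines their cuts. Section \ref{sec:conv} states the lemmas and theorems, Section \ref{sec:concl} concludes, and the appendices contain the proofs.

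\medskip
\noindent\textbf{Notation and Definition.}
Vector norms are Euclidean and $\|A\|$ is the spectral norm. The orthogonal projection onto $\Null(A)$ is $P_N$. For $A\neq0$, $\sigma_A$ denotes the least positive singular value, so that $\|A^Tw\|\ge\sigma_A\|w\|$ for $w\in\Range(A)$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz, which implies
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac{\beta}{2}\|y-x\|^2\qquad\forall x,y.
\end{equation}
It is $\mu$-strongly convex, with $\mu>0$, if $f-\frac\mu2\|\cdot\|^2$ is convex or, equivalently, $\nabla f$ is $\mu$-strongly monotone. When both properties hold, $\mu\le\beta$. See \cite[Section 2.1]{nesterov}.

\section{Algorithm Description}\label{sec:alg}

\subsection{Preliminaries: BDA, BMM, and their variants}

For $\rho\ge0$, let
\[
L_\rho(x,v)=F(x)+\ip{v}{Ax-b}+\tfrac\rho2\|Ax-b\|^2,\qquad q_\rho(v)=\inf_xL_\rho(x,v).
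\]
Given $c_p\ge0$, $c_d>0$, a convex model $\hat f^k:\R^n\to\R$ of $f$, and a concave model $\hat q_\rho^k:\R^m\to\R$ of $q_\rho$, the methods of \cite{ZLW} iterate
\begin{align}
x^{k+1}&\in\argmin_x~\hat f^k(x)+h(x)+\ip{v^k}{Ax-b}+\tfrac\rho2\|Ax-b\|^2+\tfrac{c_p}2\|x-x^k\|^2,\label{eq:x}\\
v^{k+1}&=\argmin_v~-\hat q_\rho^k(v)+\tfrac{c_d}2\|v-v^k\|^2.\label{eq:v}
\end{align}
\textbf{BDA} is the case $\rho=0$ and \textbf{BMM} is the case $\rho>0$. Their variants \textbf{BDA-D} and \textbf{BMM-D}, called the -D methods, take $\hat f^k=f$ and $c_p=0$.

\subsection{Aggregate cuts}

For the iteration $k$ under consideration, abbreviate
\[
d=x^{k+1}-x^k,\qquad \delta=v^{k+1}-v^k,\qquad r=Ax^{k+1}-b.
\]
Optimality in \eqref{eq:x} provides $\hat g^{k+1}\in\partial\hat f^k(x^{k+1})$ and $s^{k+1}\in\partial h(x^{k+1})$ with
\begin{equation}\label{eq:opt}
\hat g^{k+1}+s^{k+1}+A^T(v^k+\rho r)+c_pd=0.
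\end{equation}
The primal aggregate cut is the linearization of $\hat f^k$ at $x^{k+1}$ with slope $\hat g^{k+1}$. Its gap to $f$ is
\begin{equation}\label{eq:psi}
\psi_k(x)=f(x)-\hat f^k(x^{k+1})-\ip{\hat g^{k+1}}{x-x^{k+1}}.
\end{equation}
Since $f-\psi_k$ is affine, $\psi_k$ has the same smoothness and strong convexity constants as $f$. Optimality in \eqref{eq:v} says that $c_d\delta$ is a supergradient of $\hat q_\rho^k$ at $v^{k+1}$, which gives the dual aggregate cut
\begin{equation}\label{eq:dualcut}
\hat q_\rho^k(v)\le\hat q_\rho^k(v^{k+1})+c_d\ip{\delta}{v-v^{k+1}}\qquad\forall v\in\R^m.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

Theorems \ref{thm:BDA}--\ref{thm:BMMD} below are the theorems with the same numbers in \cite{ZLW}, with the range assumption deleted.

\subsection{Assumptions and assisting lemmas}

The following assumptions are in force in all lemmas and theorems.

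\begin{assumption}\label{asm:prob}
The function $f$ is convex and $\beta$-smooth with $\beta>0$, and $h$ is proper, closed, and convex. Problem \eqref{problem} has a solution $x^\star$ with a multiplier $v^\star$:
\begin{equation}\label{eq:KKT}
Ax^\star=b,\qquad 0\in\partial F(x^\star)+A^Tv^\star.
\end{equation}
\end{assumption}

\begin{assumption}[Primal model]\label{asm:primal}
Each $\hat f^k$ is convex, and for all $x$,
\[
f(x^k)+\ip{\nabla f(x^k)}{x-x^k}\le\hat f^k(x)\le f(x).
\]
\end{assumption}

\begin{assumption}[Dual model]\label{asm:dual}
Each $\hat q_\rho^k$ is concave, and for all $v$,
\[
q_\rho(v)\le\hat q_\rho^k(v)\le L_\rho(x^{k+1},v).
\]
\end{assumption}

Assumption \ref{asm:primal} is automatic for the -D methods. Adding a vector of $\Null(A^T)$ to $v^\star$ preserves \eqref{eq:KKT}, so, as in \cite{ZLW}, we choose $v^\star$ with $v^\star-v^0\in\Range(A)$.

\begin{remark}\label{rem:multiplier}
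The multiplier $v^\star$ is used in all four proofs of \cite{ZLW}, where its existence is presented as a consequence of the rest of Assumption \ref{asm:prob}. It does exist when $h$ is finite-valued, and hence in every linear-rate statement. For general $h$ it has to be assumed: without it, Theorems \ref{thm:BDA} and \ref{thm:BDAD} are false (Appendix \ref{app:example}).
\end{remark}

In the lemmas, BDA and BMM are run with $c_p>\beta$, which the hypotheses of the theorems imply. Set
\[
\kappa=1-\beta/c_p\quad\text{for BDA and BMM},\qquad \kappa=1\quad\text{for the -D methods}.
\]
The first lemma collects elementary bounds on $\psi_k$ and $q_\rho$.

\begin{lemma}\label{lem:basic}
For all $k\ge0$, $x\in\R^n$, $y\in\R^m$, and $u\in\Null(A^T)$,
\begin{gather}
\psi_k(x)\ge\tfrac1{2\beta}\|\nabla\psi_k(x)\|^2\ge0,\qquad
2\psi_k(x^{k+1})\le(1-\kappa)c_p\|d\|^2,\label{eq:psibounds}\\
q_\rho(v^\star+u-\rho y)\ge F(x^\star)-\tfrac\rho2\|y\|^2.\label{eq:qbound}
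\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

We measure the error and the progress of an iteration by
\[
V^k=c_p\|x^k-x^\star\|^2+c_d\|v^k-v^\star\|^2,\qquad
E^k=\tfrac2\kappa\,\psi_k(x^\star)+c_p\|d\|^2.
\]
In the notation of \cite{ZLW}, $V^k=2\|z^k-z^\star\|_\Lambda^2$.

\begin{lemma}[Descent]\label{lem:descent}
For all $k\ge0$, we have $v^k-v^\star\in\Range(A)$ and
\begin{equation}\label{eq:descent}
V^k-V^{k+1}\ge\kappa E^k+\gamma\|r\|^2,\qquad\text{where }\ \gamma=\rho-\frac1{c_d(1+\rho c_d)}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:descent}.
\end{proof}

\begin{lemma}[Error bounds]\label{lem:error}
Let $k\ge0$ and $g_F^{k+1}=\nabla f(x^{k+1})+s^{k+1}\in\partial F(x^{k+1})$.
\begin{enumerate}[(a)]
\item $\|P_Ng_F^{k+1}\|^2\le4c_pE^k$.
\item If $f$ is $\mu$-strongly convex, then $\mu\|x^{k+1}-x^\star\|^2\le E^k$.
\item If $f$ is $\mu$-strongly convex and $h\equiv0$, then
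\[
\sqrt{V^k}\le\sqrt{CE^k}+\rho\sqrt{c_d}\,\|r\|,\qquad\text{where }\ C=\frac{4c_p}\mu+\frac{c_d(\beta+c_p)}{\sigma_A^2}.
\]
For the -D methods this holds without strong convexity, with $C=c_d\beta/\sigma_A^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:error}.
\end{proof}

All sublinear rates in \cite{ZLW} assert, for some sequence $a_k\ge0$, that
\begin{equation}\label{eq:rates}
a_k\to0,\qquad \frac1k\sum_{t=1}^ka_t=O\Big(\frac1k\Big),\qquad \min_{1\le t\le k}a_t=o\Big(\frac1k\Big).
\end{equation}
As is well known \cite[Proposition 3.4]{extra}, these hold whenever $\sum_ka_k<\infty$. The first two are immediate, and the third follows from $k\min_{t\le k}a_t\le2\sum_{t>k/2}a_t$.

\subsection{Convergence of BDA}

\begin{theorem}[Convergence of BDA]\label{thm:BDA}
Let $f$ be $\mu$-strongly convex, and run BDA with $c_p>2\beta^2/\mu$ and $c_d>2\|A\|^2/\mu$. Then $a_k=\|x^k-x^\star\|^2$ satisfies \eqref{eq:rates}. When $h\equiv0$, we also have $V^{k+1}\le(1-\alpha)V^k$ for all $k\ge0$, with
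\[
\alpha=\frac{\sigma_A^2}{6c_pc_d}\min\Big\{1-\frac{2\beta^2}{\mu c_p},\,1-\frac{2\|A\|^2}{\mu c_d}\Big\}\in(0,1).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:BDA}.
\end{proof}

\begin{theorem}[Convergence of BDA-D]\label{thm:BDAD}
Let $f$ be $\mu$-strongly convex, and run BDA-D with $c_d>\|A\|^2/\mu$. Then $a_k=\|x^k-x^\star\|^2$ satisfies \eqref{eq:rates}. When $h\equiv0$, we also have, for all $k\ge0$,
\[
\|v^k-v^\star\|^2\le(1-\alpha)^k\|v^0-v^\star\|^2,\qquad
\|x^{k+1}-x^\star\|^2\le\frac{c_d(1-\alpha)^k}{\mu-\|A\|^2/c_d}\|v^0-v^\star\|^2,
\]
with $\alpha=\frac{\sigma_A^2}{\beta^2c_d}\big(\mu-\frac{\|A\|^2}{c_d}\big)\in(0,1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:BDA}.
\end{proof}

\begin{remark}
For BDA, the proof needs only
\[
\theta=1-\frac\beta{c_p}-\frac{\|A\|^2}{\mu c_d}>0,
\]
and it gives Theorem \ref{thm:BDA} with $\alpha=\theta\sigma_A^2/(6c_pc_d)$. In particular, $c_p>2\beta$ can replace $c_p>2\beta^2/\mu$. For BDA-D, the proof improves $\alpha$ by the factor $\beta/\mu$.
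\end{remark}

\subsection{Convergence of BMM}

Without strong convexity, optimality is measured by the two KKT residuals $P_Ng_F^k$ and $Ax^k-b$, where $g_F^k\in\partial F(x^k)$ is defined in Lemma \ref{lem:error}.

\begin{theorem}[Convergence of BMM]\label{thm:BMM}
Run BMM with $\rho>0$, $c_p>\beta$, and $c_d>1/\rho$. Then both $a_k=\|P_Ng_F^k\|^2$ and $a_k=\|Ax^k-b\|^2$ satisfy \eqref{eq:rates}. When $f$ is $\mu$-strongly convex, $h\equiv0$, and $c_p>2\beta^2/\mu$, we also have $V^{k+1}\le(1-\alpha)V^k$ for all $k\ge0$, with
\[
\alpha=\frac{\min\{1-2\beta^2/(\mu c_p),\,1-1/(\rho c_d)\}}{5c_pc_d(1/\sigma_A^2+\rho/\mu)}\in(0,1).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:BMM}.
\end{proof}

\begin{theorem}[Convergence of BMM-D]\label{thm:BMMD}
Run BMM-D with $\rho>0$ and $c_d\ge1/\rho$. Then $P_Ng_F^k=0$ for all $k\ge1$, and $a_k=\|Ax^k-b\|^2$ satisfies \eqref{eq:rates}. When $h\equiv0$, we also have, for all $k\ge0$,
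\begin{equation}\label{eq:BMMD}
\frac\rho\beta\|\nabla f(x^{k+1})-\nabla f(x^\star)\|^2+\rho^2\|Ax^{k+1}-b\|^2
\le\|v^k-v^\star\|^2\le\frac{\|v^0-v^\star\|^2}{(1+\alpha)^k},
\end{equation}
with $\alpha=\frac1{2c_d}\min\big\{\frac{\sigma_A^2}\beta,\frac1\rho\big\}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:BMM}.
\end{proof}

\begin{remark}
The chain \eqref{eq:BMMD} contains the three linear estimates of \cite[Theorem 3.4]{ZLW}, where the two terms on the left are bounded separately and with the exponent $k-1$ in place of $k$. For BMM with strongly convex $f$ and $h\equiv0$, the proof gives the linear rate \eqref{eq:D} as soon as $c_p>\beta$ and $c_d\ge1/\rho$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence theorems for BDA, BMM, and their -D variants follow from the two aggregate cuts of a single iteration. The gap between $f$ and the primal cut supplies the error bounds. The dual cut keeps the multiplier error in $\Range(A)$ and covers the endpoint $c_d=1/\rho$. The resulting proof recovers the rates and constants of \cite{ZLW} with one assumption fewer and applies to a larger set of step-sizes.

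\appendix

\section{Proof for assisting lemmas}

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

The primal cut lies below $\hat f^k\le f$, so $\psi_k\ge0$. Applying \eqref{eq:smooth} to $\psi_k$ gives
\[
0\le\psi_k\big(x-\tfrac1\beta\nabla\psi_k(x)\big)\le\psi_k(x)-\tfrac1{2\beta}\|\nabla\psi_k(x)\|^2.
\]
The value $\psi_k(x^{k+1})=f(x^{k+1})-\hat f^k(x^{k+1})$ is zero for the -D methods. For the other two, it is at most $\frac\beta2\|d\|^2=\frac12(1-\kappa)c_p\|d\|^2$ by Assumption \ref{asm:primal} and \eqref{eq:smooth}. This proves \eqref{eq:psibounds}.

By \eqref{eq:KKT}, $x^\star$ minimizes $L_0(\cdot,v^\star)$, and $u$ is orthogonal to $Ax-b=A(x-x^\star)$. Hence, for every $x$,
\[
L_\rho(x,v^\star+u-\rho y)+\tfrac\rho2\|y\|^2=L_0(x,v^\star)+\tfrac\rho2\|Ax-b-y\|^2\ge F(x^\star),
\]
which proves \eqref{eq:qbound}. \qed

\subsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

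We bound $G=F(x^\star)-L_\rho(x^{k+1},v^k)$ from below with the primal cut and from above with the dual cut. Both steps use the identity $2\ip{a-a'}{a}=\|a-a'\|^2+\|a\|^2-\|a'\|^2$.

By \eqref{eq:psi}, the convexity of $h$, \eqref{eq:opt}, and $r=A(x^{k+1}-x^\star)$,
\begin{align*}
F(x^\star)-F(x^{k+1})
&\ge\psi_k(x^\star)-\psi_k(x^{k+1})+\ip{\hat g^{k+1}+s^{k+1}}{x^\star-x^{k+1}}\\
&=\psi_k(x^\star)-\psi_k(x^{k+1})+\ip{v^k+\rho r}{r}+c_p\ip{d}{x^{k+1}-x^\star}.
\end{align*}
Since $2\psi_k(x^\star)-2\psi_k(x^{k+1})+c_p\|d\|^2\ge\kappa E^k$ by \eqref{eq:psibounds}, it follows that
\begin{equation}\label{eq:lower}
2G\ge\kappa E^k+\rho\|r\|^2+c_p\big(\|x^{k+1}-x^\star\|^2-\|x^k-x^\star\|^2\big).
\end{equation}

By \eqref{eq:dualcut} and Assumption \ref{asm:dual}, every $v$ satisfies
\[
q_\rho(v)\le L_\rho(x^{k+1},v^k)+\ip{\delta}{r}+c_d\ip{\delta}{v-v^{k+1}}.
\]
Take $v=v^\star+u-\rho c_d\delta$ with $u\in\Null(A^T)$, and use \eqref{eq:qbound} with $y=c_d\delta$:
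\[
G\le\ip{\delta}{r}-\tfrac12\rho c_d^2\|\delta\|^2-c_d\ip{\delta}{v^{k+1}-v^\star}+c_d\ip{\delta}{u}.
\]
Thus the linear function $\ip{\delta}{\cdot}$ is bounded below on $\Null(A^T)$, so it vanishes there and $\delta\in\Range(A)$. By induction, $v^k-v^\star\in\Range(A)$ for all $k$. With $u=0$, the inequality becomes
\[
2G\le2\ip{\delta}{r}-c_d(1+\rho c_d)\|\delta\|^2+c_d\big(\|v^k-v^\star\|^2-\|v^{k+1}-v^\star\|^2\big).
\]
The first two terms on the right sum to at most $\|r\|^2/(c_d(1+\rho c_d))$. Comparing with \eqref{eq:lower} gives \eqref{eq:descent}. \qed

\subsection{Proof of Lemma \ref{lem:error}}\label{app:error}

(a) By \eqref{eq:opt} and $P_NA^T=0$, we have $P_Ng_F^{k+1}=P_N(\nabla\psi_k(x^{k+1})-c_pd)$. By \eqref{eq:psibounds}, $\|\nabla\psi_k(x^{k+1})\|^2\le\beta c_p\|d\|^2\le c_p^2\|d\|^2$, because $c_p=0$ or $c_p>\beta$. Hence $\|P_Ng_F^{k+1}\|^2\le4c_p^2\|d\|^2\le4c_pE^k$.

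(b) For the -D methods, the cut is the tangent of $f$ at $x^{k+1}$, so $E^k=2\psi_k(x^\star)\ge\mu\|x^{k+1}-x^\star\|^2$. Otherwise $0<\kappa<1$, and the strong convexity of $\psi_k$ and \eqref{eq:psibounds} give
\begin{align*}
0\le\psi_k\big((1-\kappa)x^\star+\kappa x^{k+1}\big)
&\le(1-\kappa)\psi_k(x^\star)+\kappa\psi_k(x^{k+1})-\tfrac\mu2\kappa(1-\kappa)\|x^{k+1}-x^\star\|^2\\
&\le\tfrac12\kappa(1-\kappa)\big(E^k-\mu\|x^{k+1}-x^\star\|^2\big).
\end{align*}

(c) The vector $w=v^k-v^\star+\rho r$ lies in $\Range(A)$ by Lemma \ref{lem:descent}. As $h\equiv0$, \eqref{eq:opt} and \eqref{eq:KKT} give $A^Tw=\nabla\psi_k(x^\star)-c_pd$. By \eqref{eq:psibounds}, the Cauchy--Schwarz inequality, and $\kappa\le1$,
\[
\sigma_A\|w\|\le\sqrt{2\beta\psi_k(x^\star)}+c_p\|d\|\le\sqrt{(\beta+c_p)E^k}.
\]
If $c_p\ne0$, then $c_p>\mu$, and (b) gives $\|x^k-x^\star\|\le\|x^{k+1}-x^\star\|+\|d\|\le2\sqrt{E^k/\mu}$. Whether or not $c_p=0$, we therefore have
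\[
c_p\|x^k-x^\star\|^2+c_d\|w\|^2\le CE^k.
\]
The claim follows from $v^k-v^\star=w-\rho r$ and the triangle inequality. \qed

\section{Proof for BDA and BMM}

\subsection{Proof of Theorems \ref{thm:BDA} and \ref{thm:BDAD}}\label{app:BDA}

Here $\rho=0$ and $\gamma=-1/c_d$. In both theorems, $\theta=\kappa-\|A\|^2/(\mu c_d)$ lies in $(0,1]$. Lemma \ref{lem:error}(b) gives $\|r\|^2\le\|A\|^2E^k/\mu$, so \eqref{eq:descent} yields
\begin{equation}\label{eq:BDAdescent}
V^k-V^{k+1}\ge\theta E^k\ge\theta\mu\|x^{k+1}-x^\star\|^2.
\end{equation}
Summing over $k$ proves \eqref{eq:rates}. If $h\equiv0$, then $V^k\le CE^k$ by Lemma \ref{lem:error}(c), and so
\[
V^{k+1}\le(1-\theta/C)V^k.
\]
Since $\sigma_A^2\le\|A\|^2<\mu c_d\le\beta c_d$, we have $C>1$ and $\theta/C<1$. It remains to check that $\alpha\le\theta/C$.

\emph{BDA.} From $1/\mu<c_d/\sigma_A^2$ and $\beta<c_p$ we get $C\le6c_pc_d/\sigma_A^2$. Also, $\theta$ is the average of $1-2\beta/c_p$ and $1-2\|A\|^2/(\mu c_d)$. As $\beta\le\beta^2/\mu$, it is at least the minimum in the definition of $\alpha$.

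\emph{BDA-D.} Here $\theta/C=(\beta/\mu)\alpha\ge\alpha$ and $V^k=c_d\|v^k-v^\star\|^2$, which gives the bound on $v^k$. The bound on $x^{k+1}$ follows because \eqref{eq:BDAdescent} implies $\|x^{k+1}-x^\star\|^2\le V^k/(\theta\mu)$. \qed

\subsection{Proof of Theorems \ref{thm:BMM} and \ref{thm:BMMD}}\label{app:BMM}

In both theorems $\tau=\rho c_d\ge1$, so
\[
\gamma=\rho\Big(1-\frac1{\tau(1+\tau)}\Big)\ge\frac{\rho\tau}{1+\tau}=\frac{\rho^2c_d}{1+\tau}>0.
\]
By \eqref{eq:descent}, both $E^k$ and $\|Ax^{k+1}-b\|^2$ are summable. With Lemma \ref{lem:error}(a), this proves the first assertion of each theorem. For the linear rates, Lemma \ref{lem:error}(c) and the Cauchy--Schwarz inequality give $V^k\le(C/\kappa+\rho^2c_d/\gamma)(\kappa E^k+\gamma\|r\|^2)$. Hence, by \eqref{eq:descent},
\begin{equation}\label{eq:D}
V^{k+1}\le(1-1/D)V^k,\qquad\text{where }\ D=C/\kappa+1+\rho c_d>1.
\end{equation}

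\emph{BMM.} Let $\omega$ be the minimum in the definition of $\alpha$. Then $\omega\le\kappa$ and $\omega(1+\tau)\le(1-1/\tau)(1+\tau)\le\tau$. Using $\tau\ge1$ and $\mu\le\beta<c_p$,
\[
\omega D\le C+\tau\le\frac{4c_p\tau}\mu+\frac{2c_pc_d}{\sigma_A^2}+\frac{c_p\tau}\mu\le5c_pc_d\Big(\frac1{\sigma_A^2}+\frac\rho\mu\Big).
\]
That is, $\alpha\le1/D<1$.

\emph{BMM-D.} Here $D=1+c_d(\beta/\sigma_A^2+\rho)\le1+1/\alpha$, so $1-1/D\le1/(1+\alpha)$. This is the second inequality in \eqref{eq:BMMD}. For the first, \eqref{eq:lower} and \eqref{eq:qbound}, with $u=0$ and $y=(v^\star-v^k)/\rho$, give
\[
2\psi_k(x^\star)+\rho\|r\|^2\le2G\le2\big(F(x^\star)-q_\rho(v^k)\big)\le\tfrac1\rho\|v^k-v^\star\|^2,
\]
and $2\psi_k(x^\star)\ge\frac1\beta\|\nabla f(x^\star)-\nabla f(x^{k+1})\|^2$ by \eqref{eq:psibounds}. \qed

\section{Example for Remark \ref{rem:multiplier}}\label{app:example}

This example is not used in the proofs above. On $\R^2$, let $f(x)=\frac12\|x\|^2-x_1$, let $h$ be the indicator function of $\{x:x_2\ge x_1^2\}$, and impose $x_2=0$. The only feasible point is $x^\star=0$. Run BDA or BDA-D with $\hat f^k=f$ and $\hat q_0^k=L_0(x^{k+1},\cdot)$, so that $v^{k+1}=v^k+x_2^{k+1}/c_d$.

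If $\|x^k\|^2$ satisfied \eqref{eq:rates}, it would be summable, and the first coordinate of \eqref{eq:opt} would give $s_1^k\to1$. For large $k$, the point $x^k$ would then lie on the parabola $x_2=x_1^2$, with $s^k=\lambda_k(2x_1^k,-1)$ for some $\lambda_k>0$. Thus $\sum_kx_2^k<\infty$, so $v^k$ would be bounded, and the second coordinate of \eqref{eq:opt} would bound $\lambda_k$. This forces $s_1^k=2\lambda_kx_1^k\to0$, a contradiction.

\begin{thebibliography}{99}

\bibitem{boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein.
Distributed optimization and statistical learning via the alternating direction method of multipliers.
\emph{Found. Trends Mach. Learn.} 3(1), 1--122, 2011.

\bibitem{rock76}
R.~T. Rockafellar.
Augmented Lagrangians and applications of the proximal point algorithm in convex programming.
\emph{Math. Oper. Res.} 1(2), 97--116, 1976.

\bibitem{AS}
S.~A. Alghunaim and A.~H. Sayed.
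Linear convergence of primal-dual gradient methods and their performance in distributed optimization.
\emph{Automatica} 117, 109003, 2020.

\bibitem{xu}
Y.~Xu.
Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming.
\emph{SIAM J. Optim.} 27(3), 1459--1484, 2017.

\bibitem{kiwiel}
K.~C. Kiwiel.
An aggregate subgradient method for nonsmooth convex minimization.
\emph{Math. Program.} 27, 320--341, 1983.

\bibitem{CL}
R.~Correa and C.~Lemar\'echal.
Convergence of some algorithms for convex minimization.
\emph{Math. Program.} 62, 261--275, 1993.

\bibitem{NF}
Y.~Nesterov and M.~I. Florea.
Gradient methods with memory.
\emph{Optim. Methods Softw.} 37(3), 936--953, 2022.

\bibitem{LZ}
F.-Y. Liao and Y.~Zheng.
A bundle-based augmented Lagrangian framework: algorithm, convergence, and primal-dual principles.
arXiv:2502.08835, 2025.

\bibitem{ZLW}
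Z.~Zheng, T.~Liu, and X.~Wu.
Primal-dual bundle methods for linear equality-constrained problems.
arXiv:2511.14069, 2025.

\bibitem{bextra}
H.~Liu, Z.~Zheng, C.~Li, W.~Xu, and X.~Wu.
Bundle EXTRA for decentralized optimization.
arXiv:2603.28220, 2026.

\bibitem{nesterov}
Y.~Nesterov.
\emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.

\bibitem{FN}
M.~I. Florea and Y.~Nesterov.
An optimal lower bound for smooth convex functions.
arXiv:2404.18889, 2024.

\bibitem{extra}
W.~Shi, Q.~Ling, G.~Wu, and W.~Yin.
EXTRA: an exact first-order algorithm for decentralized consensus optimization.
\emph{SIAM J. Optim.} 25(2), 944--966, 2015.

\end{thebibliography}

\end{document}
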